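# Switch Scheduling with One Max-Sum Iteration per Slot

Claude

*Autonomous unpublished manuscript*

***Abstract*— The max-sum algorithm of Cheng, Neely and Chugg finds a maximum weighted matching (MWM) when run to convergence on fixed weights without ties. We ask what it does in an $n\times n$ packet switch when it gets one iteration per slot, keeps its messages between slots, and uses the raw backlogs as weights. The switch adopts the current decision when every output finds it reliable, and otherwise keeps its configuration. This scheduler can serve nearly empty queues for a time proportional to the backlog. Nevertheless, for $n\ge3$ it stabilizes all admissible i.i.d. 0/1 traffic in which every queue has some randomness of its own, with a polynomial backlog bound. For independent Bernoulli arrivals with positive rates, equally loaded ports and an empty start, its heavy-traffic backlog is, to first order, no larger than that of exact MWM scheduling.**

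## I. Introduction

Bipartite Maximum Weighted Matching (MWM) is one of the few problems that message passing provably solves on a graph with short cycles. Bayati, Shah and Sharma [1] and Cheng, Neely and Chugg [2] showed that $O(nw^*/\epsilon)$ iterations suffice, where $w^*$ is the largest absolute weight and $\epsilon>0$ is the gap between the two best matchings. Holldack [3] showed that the bound of [1] has the right order.

A main application in [2] is the packet switch, which is stable if an MWM of the backlogs is served in every slot [4], [5]. The iteration bound fits this application badly. It grows with the backlog, and integer backlogs produce ties. The perturbation proposed in [2] removes the ties, but it leaves $\epsilon<2^{n-n^2}$ even when all weights are equal.

Cheaper schedulers reuse work between slots. Pick-and-compare [6] and related rules are analyzed by showing that the served weight stays close to the maximum [7]. Several such rules match the heavy-traffic backlog of MWM [8], which was determined by Maguluri and Srikant [9]. Message passing schedulers were proposed in [10], [11]. The closest result to ours is that of Shin and Suk [12], who prove throughput optimality with one belief propagation iteration per slot. Their weights are sublinear functions of the individual backlogs and of the largest backlog, and they change so slowly that the iteration converges between changes.

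We ask whether the update rules of [2] can simply be left running on the backlogs themselves. The difficulty is that their messages accumulate. A matching that has been best for a long time remains the decision long after it has become bad, so arguments based on closeness to the MWM do not apply. We show that the weight lost in this way is paid for by weight gained earlier, and that the arrivals break ties quickly enough. For the traffic of Section II, this gives stability and a polynomial backlog bound with no change to the weights. For the traffic of Section V, it also gives the heavy-traffic constant of MWM as an upper bound. We know of no earlier bound of either kind for a scheduler using one max-sum iteration per slot.

Section II gives the model and Section III the update rules. Stability is proved in Section IV and the heavy-traffic bound in Section V. Section VI treats degenerate traffic, Section VII compares the scheduler with MWM, and Section VIII concludes.

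## II. Mathematical model

The switch has $n\ge3$ inputs and $n$ outputs. Let $Q_{ij}(t)$ be the number of packets waiting at input $i$ for output $j$ in slot $t\ge0$. All matchings are perfect and are identified with permutation matrices. We write $X\cdot Y=\sum X_{ij}Y_{ij}$, $|X|=\sum|X_{ij}|$ and $\|X\|^2=X\cdot X$. The all-ones matrix is $\mathbf 1$.

In slot $t$ the switch serves a matching $S(t)$, its *configuration*, and
$$Q(t+1)=(Q(t)-S(t))^++A(t).$$
The arrival matrices $A(t)$ are i.i.d. with entries in $\{0,1\}$ and mean $\lambda$. Every row and column sum of $\lambda$ is at most $1-\delta$, where $\delta>0$. Define
$$\sigma^2=\min_{e}\ \mathbb E\,\mathrm{Var}\big(A_e\mid A_{e'},\,e'\ne e\big),$$
where $e$ ranges over the pairs $(i,j)$. For independent arrivals, $\sigma^2=\min_e\lambda_e(1-\lambda_e)$. The average backlog is
$$\overline Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|Q(t)|,$$
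and the switch is *stable* if $\overline Q<\infty$.

Let $R(t)=1+\max_eQ_e(t)$. It changes by at most one per slot, and it bounds the entries of $Q(t-1)$, $Q(t)$ and $Q(t+1)$.

## III. Max-sum update rules

Let $a_{ij}$ and $b_{ij}$ be the negatives of the normalized messages of [2], sent by input $i$ and output $j$ respectively. In [2] both sides update simultaneously, which interleaves two independent computations. We update the inputs first and the outputs second. Each message is computed once per slot. The result is **Algorithm W**:

---

1) Initialization, performed once: $b(-1)=0$, and $S(-1)$ is the identity matrix $\mathrm{Id}$.

2) In slot $t$:
$$a_{ij}(t)=\max_{l\ne j}\{Q_{il}(t)-b_{il}(t-1)\},\qquad b_{ij}(t)=\max_{l\ne i}\{Q_{lj}(t)-a_{lj}(t)\}.$$

3) Compute $M_{ij}(t)=Q_{ij}(t)-a_{ij}(t)-b_{ij}(t)$. The decision $\hat X(t)$ consists of the pairs with $M_{ij}(t)>0$. The *reliability* of output $j$ is $\mu_j(t)=\max_iM_{ij}(t)$.

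4) Slot $t$ is *locked* if $\mu_j(t)>32\,(1+\max_iQ_{ij}(t))$ for every $j$. In a locked slot, $S(t)=\hat X(t)$. Otherwise $S(t)=S(t-1)$.

---

Lemma 1 will show that the decision in a locked slot is a matching. The only global operation is the conjunction of the $n$ local tests in step 4.

Call $o_{ij}=Q_{ij}-a_{ij}$ the *offer* of input $i$ to output $j$, and let $p_j\ge q_j$ be the two largest offers to $j$. Column $j$ of $b$ has one entry $q_j$, and all its other entries are $p_j$. Also $\mu_j=p_j-q_j$. If $\mu_j>0$, the decision in column $j$ is the position of the entry $q_j$. Let $D(t)=\max_e b_e(t)-\min_e b_e(t)$.

## IV. Proof of Stability

*Theorem 1:* If $n\ge3$ and $\sigma>0$, then from any initial backlog Algorithm W achieves
$$\overline Q\le C\left(\frac{n^9}{\sigma^2\delta}\right)^5,$$
where $C$ is an absolute constant.

We first show that, up to errors of order $R$, the messages describe one matching held with one common reliability.

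*Lemma 1:* In every slot:

(i) The $p_j$ differ from each other by at most $4R$, and so do the $q_j$. Hence $\mu_j\le D\le\mu_j+8R$ for every $j$.

(ii) If every $\mu_j>4R$, then $\hat X$ is a matching.

(iii) $D(t+1)\le D(t)+2R(t)$.

To prove this, write $b(t)=\Gamma_{Q(t)}b(t-1)$, where
$$(\Gamma_Qb)_{ij}=\max_{l\ne i}\min_{m\ne j}\{b_{lm}+Q_{lj}-Q_{lm}\}.$$
This map is nonexpansive in the maximum norm, and it differs from $\Gamma_0$ by at most $\max_eQ_e$. That gives (iii). It also shows that, for $t\ge1$, the matrix $b(t)$ is within $2R(t)$ of $b^*=\Gamma_0^2b(t-2)$. For $t=0$ take $b^*=0$.

Fix a level $\theta$ and let $Z$ be the set of positions where $b(t-2)<\theta$. Each column of $Z$ is full or has at most one element. Applying $\Gamma_0$ replaces $Z$ by
$$Z'=\{(i,j):\text{every row other than $i$ meets $Z$ outside column $j$}\}.$$
There are three cases.

- If $Z$ has a full column, then $Z'$ has at least $n-1\ge2$ full columns, and $Z''$ is everything.
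- If $Z$ is a matching, then $Z''=Z'=Z$.
- Otherwise $Z$ has an empty row. Then $Z'$ lies in that row, so it has two empty rows, and $Z''$ is empty.

Level sets are nested. Thus $b^*$ equals some $\beta$ on a matching $X$ and some $\alpha\ge\beta$ elsewhere. Every $p_j$ is within $2R$ of $\alpha$ and every $q_j$ is within $2R$ of $\beta$, which gives (i). The entries of column $j$ outside $X$ are at least $p_j-4R$. So if $\mu_j>4R$, the entry $q_j$ lies on $X$. This proves Lemma 1.

Call a slot *firm* if every $\mu_j>6R$. Some output holds the largest backlog, so Lemma 1 gives
$$\text{locked}\Rightarrow\min_j\mu_j>24R,\qquad\text{not locked}\Rightarrow D\le40R,\qquad\text{not firm}\Rightarrow D\le14R.\tag{1}$$

The next inequality is the basis of both theorems. It plays the role of the "be the leader" inequality of online optimization [13].

*Lemma 2:* Suppose slot $t-1$ is firm, with decision $X$. Then $\hat X(t)=X$, and for every doubly stochastic $\Lambda$,
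$$Q(t)\cdot(\Lambda-X)\le\Phi_\Lambda(t-1)-\Phi_\Lambda(t),\qquad\text{where }\ \Phi_\Lambda=\frac12\sum_{(i,j)\in X}(1-\Lambda_{ij})\,\mu_j\ge0 .$$

Relabel the inputs so that $X=\mathrm{Id}$, and write $Q=Q(t)$. By Lemma 1,
$$\min_j p_j(t-1)-\max_j q_j(t-1)>2R(t-1).$$
So the diagonal term is the largest term $Q_{il}-b_{il}(t-1)$ in row $i$. The new offers are therefore
$$o_{ii}(t)=\min_{l\ne i}\{p_l(t-1)+Q_{ii}-Q_{il}\},\qquad o_{ij}(t)=q_i(t-1)+Q_{ij}-Q_{ii}\quad(j\ne i).$$
Every diagonal offer exceeds every off-diagonal offer, so $\hat X(t)=\mathrm{Id}$. For $i\ne j$ we have $p_i(t)=o_{ii}(t)$ and $q_j(t)\ge o_{ij}(t)$, so
$$Q_{ij}-Q_{ii}\le p_j(t-1)-p_i(t),\qquad Q_{ij}-Q_{ii}\le q_j(t)-q_i(t-1).$$
Average these inequalities, multiply by $\Lambda_{ij}$ and sum over $i\ne j$. The left side becomes $Q\cdot(\Lambda-\mathrm{Id})$. The off-diagonal entries of row $j$ of $\Lambda$ sum to $1-\Lambda_{jj}$, as do those of column $j$. So the right side becomes $\Phi_\Lambda(t-1)-\Phi_\Lambda(t)$. This proves Lemma 2.

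Say that $X$ *leads by $g$* in a matrix $w$ if $w\cdot(X-Y)\ge g\,|X\setminus Y|$ for all matchings $Y$.

*Lemma 3:* Suppose slot $s$ is not locked, $R\le\rho$ on $[s,s+L]$, and one matching leads by $g\ge4n$ in $Q(t)$ for all $s<t\le s+L$. If $gL\ge75\rho$, then slot $s+L$ is locked.

Relabel so that the leader is $\mathrm{Id}$. For $j\ne l$, give the arc $j\to l$ the cost $c_t(j,l)=Q_{jj}(t)-Q_{jl}(t)$. The update rules always give $b_{jl}(t)\ge o_{ll}(t)$ for $j\ne l$, and
$$o_{jj}(t)=\min_{l\ne j}\{b_{jl}(t-1)+c_t(j,l)\},\qquad b_{jj}(t)\le\max_{l\ne j}\{b_{ll}(t-1)-c_t(l,j)\}.\tag{2}$$

By assumption, the costs $c_t-g$ have no negative cycle. Let $\phi_t(j)$ be the least $(c_t-g)$-cost of a path starting at $j$, the empty path included. Then
$$c_t(j,l)\ge g+\phi_t(j)-\phi_t(l).$$
Closing a path with one more arc shows that $-\rho\le\phi_t\le0$. Also $\phi_t$ changes by at most $2n\le g/2$ per slot.

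By (2), the quantity $\min_j(o_{jj}-\phi(j))$ is at least $\min_e b_e(s)+g$ in slot $s+1$, and then rises by at least $g/2$ per slot. Likewise $\max_j(b_{jj}-\phi(j))$ is at most $\max_e b_e(s)+\rho-g$ in slot $s+1$, and then falls by at least $g/2$ per slot. Subtracting and using (1),
$$M_{jj}(s+L)\ge gL-D(s)-\rho>32\rho .$$
This proves Lemma 3.

We now show that the arrivals supply such a leader in time sublinear in the backlog. We use the isolation argument of [14], which was applied to belief propagation with fixed random weights in [15]. Put $K=10^9n^7/\sigma^2$.

*Lemma 4:* Let $\rho\ge K^5$. Given any history in which slot $s$ is not locked and $R(s)\le\rho$, one of the next $K\rho^{4/5}$ slots is locked with probability at least $3/4$.

Until a slot is locked, the configuration remains $S=S(s)$. We may therefore study the backlogs obtained by serving $S$ forever. Set
$$g=(2100\,n\rho)^{2/5},\quad L=\Big\lfloor\frac{g^{3/2}}{7n}\Big\rfloor,\quad N=\Big\lceil\frac{2nL}{g}\Big\rceil,\quad\tau=\Big\lceil\Big(\frac{896\,n^3g}{\sigma}\Big)^2\Big\rceil .$$
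These satisfy
$$L\ge g\ge(14n)^2,\qquad gL\ge150\rho,\qquad NL\le\frac{g^2}{16n},\qquad\tau+NL\le K\rho^{4/5}\le\rho.$$
Define the fluid path
$$w_e(x)=\big(Q_e(s+\tau)+(\lambda_e-S_e)x\big)^+,\qquad0\le x\le NL .$$
The difference $|Q_e(s+\tau+x)-w_e(x)|$ is at most one plus the deviation of these $x$ arrivals from their mean. (A served queue that has emptied never again exceeds one packet.) Since $|\lambda|\le n$, Kolmogorov's inequality shows that all these differences are at most $g$, except with probability at most $nNL/(g-1)^2\le1/8$.

Call $x$ *bad* if no matching leads by $3g$ in $w(x)$. In that case a second matching comes within $3gn$ of the best, and the two differ in some $e\notin S$. So the best weights with and without $e$ differ by less than $3gn$. Given the arrivals to the other queues, this confines the number of arrivals to $e$ during $[s,s+\tau)$ to at most $7gn$ values.

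Under this conditioning, that number is a sum of independent Bernoulli variables. Their variances $\nu_t$ are i.i.d. with mean at least $\sigma^2$. Their characteristic functions have modulus at most $1-2\nu_t\theta^2/\pi^2$ on $[-\pi,\pi]$. By Fourier inversion, the expected largest atom of the sum is at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2\tau\theta^2/\pi^2}d\theta\le\frac1{\sigma\sqrt\tau}.$$
Summing over $e$, each $x$ is bad with probability at most $7n^3g/(\sigma\sqrt\tau)\le1/128$. So, except with probability at most $1/8$, at most $N/8$ of the points $0,L,\dots,NL$ are bad.

Suppose neither exception occurs. Among the $N$ intervals between these points, at most $N/4$ have a bad endpoint. At most $n\le N/2$ contain a kink of $w$ in their interior.

The function $\max_Xw(x)\cdot X$ is convex, with slopes in $[-n,n]$. On any remaining interval whose endpoints have different leaders, its slope rises by at least $12g/L$. So there are at most $nL/(6g)\le N/12$ such intervals.

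Hence on some interval $w$ is linear and the same matching leads by $3g$ at both ends. That matching leads by $3g$ throughout the interval, and by $g$ in the actual backlogs. Lemma 3, with $2\rho$ in place of $\rho$, now proves Lemma 4.

For a slot $t$ that is not locked, let $t+u(t)$ be the next locked slot. Put
$$\psi(t)=K\,(R(t)+K^5)^{4/5}.$$
Apply Lemma 4 repeatedly, doubling $\rho$ after each failure. This gives
$$\mathbb E[u(t)\mid\text{arrivals before slot }t]\le\sum_{k\ge0}4^{-k}2^k\psi(t)=2\psi(t).\tag{3}$$

Divide time into consecutive intervals $\mathcal I_0,\mathcal J_1,\mathcal I_1,\mathcal J_2,\dots$ as follows. A *search* $\mathcal I_k$ starts at a slot that is not firm and stops just before the next locked slot. The following *run* starts at that locked slot and stops just before the next slot that is not firm. Slot $0$ is not firm, since $D(0)\le2R(0)$.

By Lemma 2, the decision is a constant matching $X_k$ on $\mathcal J_k$, and $S=X_k$ on $\mathcal J_k\cup\mathcal I_k$. Define the *deficit*
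$$G(t)=\max_YQ(t)\cdot(Y-S(t)).$$
It is at most $nR(t)$, and it grows by at most $2n$ per slot while $S$ is fixed.

*Lemma 5:* In the first slot $t$ of $\mathcal J_k$, we have $D(t)\le84R(t)$ and $G(t)\le2n|\mathcal I_{k-1}|$.

Slot $t-1$ is not locked, so $D(t)\le42R(t-1)\le84R(t)$.

Let $s\in\mathcal I_{k-1}$ be the last slot before $t$ that is not firm. We show that $G(t)\le2n(t-s)$. This is clear if $t-s\ge R(t)/2$. Otherwise (1) and Lemma 1 give
$$\mu_j(s+1)\le16R(s)\le24R(t)<\mu_j(t)\qquad\text{for all }j.$$
In particular $s+1<t$. Sum Lemma 2 over the slots $s+2,\dots,t$, taking for $\Lambda$ an MWM of $Q(t)$. The sum is at most zero. So $X_k$ weighed at least as much as this MWM in one of these slots, and Lemma 5 follows.

Consequently,
$$G(t)\le2n\,(t-\min\mathcal I_{k-1})\qquad\text{for all }t\in\mathcal J_k\cup\mathcal I_k.\tag{4}$$

We can now prove Theorem 1. Choose a doubly stochastic $\Lambda\ge\lambda+\delta\mathbf 1/n$, and let $r(t)=Q(t)\cdot(\Lambda-S(t))$. Then $r\le G$. The usual quadratic drift bound [4], [5] is
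$$\tfrac12\,\mathbb E\big[\|Q(t+1)\|^2-\|Q(t)\|^2\big]\le n-\frac\delta n\,\mathbb E|Q(t)|+\mathbb E\,r(t).\tag{5}$$
We bound the sum of $r$ over $t<T$, cutting all intervals at $T$. Since $R$ moves by at most one per slot, an interval $\mathcal I$ that starts at $t$ or ends at $t-1$ satisfies
$$\psi(t)\min\{|\mathcal I|,R(t)\}\le4\sum_{\mathcal I}\psi.\tag{6}$$

*Runs.* Let $\mathcal J_k$ start at $t$, and write $R=R(t)$. If $|\mathcal J_k|>\sqrt R$, Lemmas 2 and 5 give
$$\sum_{\mathcal J_k}r\le r(t)+\Phi_\Lambda(t)\le43nR.$$
If $|\mathcal J_k|\le\sqrt R$, then $\sum_{\mathcal J_k}r\le\sqrt R\,(G(t)+2n|\mathcal J_k|)$. In both cases
$$\sum_{\mathcal J_k}r\le43n\sqrt R\,\big(\min\{|\mathcal I_{k-1}|,R\}+\min\{|\mathcal J_k|,R\}\big)\le172\,n\sum_{\mathcal I_{k-1}\cup\mathcal J_k}\psi,$$
by (6) and $\sqrt R\le\psi(t)$.

*Searches.* If $\mathcal I_k$ starts at $s$, then
$$\sum_{\mathcal I_k}r\le G(s)u(s)+2n\sum_{\mathcal I_k}u.$$
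In expectation, (3) lets us replace $u$ by $2\psi$. For $k\ge1$, (4) and (6) give $G(s)\psi(s)\le8n\sum_{\mathcal I_{k-1}\cup\mathcal J_k}\psi$. For $k=0$ this product is a constant.

Each slot is charged a bounded number of times, so
$$\sum_{t<T}\mathbb E\,r(t)\le O(n)\sum_{t<T}\mathbb E\,\psi(t)+\text{const}.$$
Let $B_T=T^{-1}\sum_{t<T}\mathbb E|Q(t)|$. Summing (5) and using Jensen's inequality,
$$\frac\delta nB_T\le O(nK)\,(B_T+2K^5)^{4/5}+o(1).$$
Hence $\overline Q=O((n^2K/\delta)^5)$, which is Theorem 1.

## V. Backlog in Heavy Traffic

Fix $n\ge3$ and a doubly stochastic $\Lambda$ with positive entries. In this section the arrivals are independent Bernoulli variables with $\lambda=(1-\delta)\Lambda$, $\delta\le1/2$, and $Q(0)=0$.

*Theorem 2:* Under these assumptions, Algorithm W satisfies
$$\limsup_{\delta\to0}\ \delta\,\overline Q\le\Big(1-\frac1{2n}\Big)\sum_e\Lambda_e(1-\Lambda_e).$$

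The right side is the limit for exact MWM scheduling, and no scheduler does better than $\frac12\sum_e\Lambda_e(1-\Lambda_e)$ [9]. As in [9], we show that $Q$ stays near a cone and then compute a drift. The first step needs a new argument, because $S$ can be far from optimal. Constants in this section may depend on $n$ and $\Lambda$, but not on $\delta$ or $t$.

Let $\mathcal V$ be the space of matrices $(\alpha_i+\beta_j)$, let $P$ be the orthogonal projection onto it, and put $Q_\perp=Q-PQ$. The space $\mathcal V^\perp$ consists of the matrices with zero row and column sums. Let $\mathcal C$ be the cone of nonnegative matrices in $\mathcal V$, and let $v(t)$ be the distance from $Q(t)$ to $\mathcal C$. Adding $\|Q_\perp\|\mathbf 1$ to $PQ$ gives a point of $\mathcal C$, so
$$\|Q_\perp\|\le v\le(n+1)\|Q_\perp\|.$$

Let $c_0=\min_e\Lambda_e$. For every unit $Z\in\mathcal V^\perp$, the matrix $\Lambda+c_0Z$ is doubly stochastic. Hence $r=Q\cdot(\Lambda-S)$ satisfies
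$$r\le G-c_0\|Q_\perp\|.\tag{7}$$
Finally, let $U_e=S_e1_{\{Q_e=0\}}$ be the unused service. Then $Q$ changes by $A-S+U$ in each slot, and $Q\cdot U=0$.

*Lemma 6:* There are $\delta_0>0$ and $x_0$ such that, for $\delta\le\delta_0$, $x\ge x_0$ and all $t$,
$$\Pr\big[v(t)\ge x,\ R(t)\le x^{1.05}\big]\le\exp(-x^{0.01}).$$

Consider the event that the following hold in $[t-m^{1.01},t]$, for every integer $m\ge x$:

- On each subinterval, each arrival count is within $m^{0.9}$ of its mean.
- Each slot that is not locked and has $R\le m^{1.1}$ is followed by a locked slot within $m^{0.9}$ slots.

Hoeffding's inequality controls the first condition. For the second, we can apply Lemma 4 with $\rho=2m^{1.1}$ a total of $\Omega(m^{0.02})$ times in succession. By a union bound, the event fails with probability at most $\exp(-x^{0.01})$ for large $x$. Assume that it holds, that $v(t)\ge x$, and that $R(t)\le x^{1.05}$. We derive a contradiction.

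We will choose a large $H$, then small $\kappa\le1/H$ and $\delta_0$, and finally $x_0$. Let $s\le t$ maximize $v(s)-\kappa(t-s)$, and put $y=v(s)$. Then $y\ge x$ and $t-s\le y/\kappa$. Let $\mathcal W$ be the set of slots in $[s-Hy,s]$. On $\mathcal W$,
$$v\le(1+\kappa H)y\le2y.$$
Take $m=\lceil y\rceil$ above. Then $R\le m^{1.1}$ throughout $[t-m^{1.01},t]$. So every search that meets or adjoins $\mathcal W$ has length $O(y^{0.9})$.

*Step 1: a dissipation inequality.* Let $d$ be the distance from $Q_\perp$ to the line spanned by $S-\mathbf 1/n$. Suppose $t_1\in\mathcal W$ is slot $0$ or the first slot of a run. We claim that
$$y^2\le v(t_1)^2-2c_0\sum_{[t_1,s)}d+O(\delta Hy^2)+o(y^2).\tag{8}$$

Let $Q^\circ$ be $Q$ minus its nearest point in $\mathcal C$. Then $Q^\circ\cdot U\le0$ and $Q^\circ\cdot(\Lambda-S)=r$. So in one slot $v^2$ grows by at most
$$2r-2\delta\,Q^\circ\cdot\Lambda+2\,Q^\circ\cdot(A-\lambda)+n^2.$$
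The matrix $Q^\circ$ has norm at most $2y$ and moves by at most $n$ per slot. Summation by parts therefore bounds the total of the third term by $O(y^{1.9})$. It remains to show that $\sum_{[t_1,s)}(r+c_0d)\le o(y^2)$.

Cut all intervals at $s$, and let $h=\lceil y^{0.95}\rceil$. On a run of length at most $h$, and on the search after it, (4) and (7) give $r+c_0d\le O(h)$. These slots contribute at most $O(yh)$.

There are $O(y/h)$ longer runs. Since $|r|$ and $d$ are $O(y)$, their first slots, the searches after them, and $\mathcal I_0$ contribute $O(y^{1.95})$ in total.

Divide the rest of each long run $\mathcal J_k$ into blocks of $h$ slots, the last possibly shorter. In the first slot of a block, take the component of $Q$ orthogonal to $\mathcal V$ and $X_k$. Let $Z$ be its unit vector, or zero if it vanishes. On the block,
$$r+c_0d=Q\cdot(\Lambda+c_0Z-X_k)+O(h).$$
Apply Lemma 2 with $\Lambda+c_0Z$. Because $Z\cdot X_k=0$ and the $\mu_j$ agree to within $8R$, we have $\Phi_{\Lambda+c_0Z}=\Phi_\Lambda+O(R)$. So the bounds telescope, with error $O(h^2+y^{1.1})$ per block. The initial value of $\Phi_\Lambda$ in each run is $O(y^{1.1})$, by Lemma 5. There are $O(y/h)$ blocks, and (8) follows.

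*Step 2: the configuration changes.* If $0\in\mathcal W$, then (8) with $v(0)=0$ is already a contradiction. So $\mathcal W$ has its full length.

While a matching $X$ is served, $Q\cdot X$ rises by at most $n$ in total. For a matching $Y$ disjoint from $X$, the weight $Q\cdot Y$ rises at rate at least $nc_0/2$, up to an error $O(y^{0.9})$. But $|Q\cdot(Y-X)|\le2\sqrt{2n}\,y$ on $\mathcal W$. So for large $H$, the configuration changes in each fifth of $\mathcal W$.

Choose changes at $t_1$ in the first fifth and at $t_2$ in the third. Both are first slots of runs. Applying (8) from $t_2$ gives $v(t_2)\ge y/2$. Thus $z=\|Q_\perp(t_2)\|$ lies between $y/(2n+2)$ and $2y$.

*Step 3: a change forces dissipation.* Let $e_X$ be the unit vector along $X-\mathbf 1/n$. Since $n\ge3$, the vectors $\pm e_X$ are all distinct. Choose $\theta\in(0,1)$ so that the balls of radius $\theta$ around them are disjoint, and so that $1-e_X\cdot e_Y>4\theta$ for $X\ne Y$.

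Put $\omega=Q_\perp(t_2)/z$ and $\ell=\lfloor\theta z/(2n)\rfloor$. Within $\ell$ slots of $t_2$, we have $\|Q_\perp/z-\omega\|\le\theta/2$. A run starting in these slots has initial deficit $O(y^{0.9})$, by Lemma 5. So its matching $X$ is *eligible*, meaning that
$$\omega\cdot e_X\ge\max_Y\omega\cdot e_Y-2\theta.$$
If $\omega$ is in the ball around $e_X$, then only $X$ is eligible. If $\omega$ is in the ball around $-e_X$, then $X$ is not eligible.

Suppose $\omega$ is in the ball around some $e_X$. Then the change at $t_2$ installs $X$. The previous configuration is not eligible, so it was in place for all $\ell$ slots before $t_2$. If instead $\omega$ is in no such ball, consider the $\ell$ slots starting at $t_2$, in which every configuration is eligible.

In either case we have found $\ell$ slots in which $\omega$ is outside both balls around $\pm e_S$. In these slots $d\ge(\theta/\sqrt2-\theta/2)z$. Hence $\sum_{[t_1,s)}d\ge c_1y^2$, with $c_1>0$ independent of $H$ and $\kappa$. Now (8) gives
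$$1\le(1+\kappa H)^2-2c_0c_1+O(\delta H)+o(1).$$
This is false for small $\kappa$ and $\delta_0$ and large $x_0$, which proves Lemma 6.

To finish, let $\xi=v\,1_{\{v>R^{0.96}\}}$. Since $1/0.96<1.05$, Lemma 6 bounds $\mathbb E\xi(t)^2$ uniformly in $t$ and in $\delta\le\delta_0$. For any $0<\eta<n^{-2}$, there is a constant $C_\eta$ with
$$v\le\eta|Q|+C_\eta+\xi.\tag{9}$$

Write $\Sigma[\,\cdot\,]=\sum_{t<T}\mathbb E[\,\cdot\,]$. We have $P(\lambda-S)=-\delta\mathbf 1/n$ and $PQ\cdot U=-Q_\perp\cdot U\le v|U|$. The diagonal entries of $P$ equal $(2n-1)/n^2$. Summing the drift of $\|PQ\|^2$ therefore gives
$$\mathbb E\|PQ(T)\|^2+\frac{2\delta}n\Sigma[|Q|]\le\frac{2n-1}{n^2}\,T\sum_e\lambda_e(1-\lambda_e)+2\Sigma[(v+1)|U|]+2\delta^2T.\tag{10}$$

The conditional drift of $|Q|$ is $|U|-n\delta$. Theorem 1 and bounded increments give $\mathbb E|Q(T)|=o(T)$, so $\Sigma[|U|]=n\delta T+o(T)$. By Cauchy–Schwarz and $|U|\le n$,
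$$\Sigma[\xi|U|]\le O(\sqrt\delta)\,T+o(T).$$
The drift of $|Q|^2$, together with $|Q|\le n\|PQ\|$, gives
$$\Sigma[|Q||U|]\le n\delta\,\Sigma[|Q|]+\tfrac12n^2\,\mathbb E\|PQ(T)\|^2.$$
Substitute (9) and these estimates in (10), divide by $T$, and let $T\to\infty$:
$$(1-\eta n^2)\,\delta\,\overline Q\le\Big(1-\frac1{2n}\Big)\sum_e\lambda_e(1-\lambda_e)+O_\eta(\sqrt\delta).$$
Letting $\delta\to0$ and then $\eta\to0$ proves Theorem 2.

## VI. Modified Algorithm for Degenerate Traffic

The assumption $\sigma>0$ cannot simply be dropped. Suppose two inputs start empty and receive no traffic. By symmetry their rows of $\hat X$ are always equal, so no slot is ever locked. Any flow outside the initial configuration is then never served.

Dummy packets remove the restriction. In each slot, let every queue that received no packet add a dummy, independently with probability $\delta/(2n)$. The load is then at most $1-\delta/2$. Even given all real arrivals and all other dummies, the expected variance at $e$ is
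$$(1-\lambda_e)\frac{\delta}{2n}\Big(1-\frac{\delta}{2n}\Big)\ge\frac{\delta^2}{4n}.$$
Conditioning on less can only increase it. By Theorem 1, for $n\ge3$ the modified algorithm stabilizes every admissible i.i.d. 0/1 traffic, with backlog polynomial in $n$ and $1/\delta$.

## VII. Comparison with MWM Scheduling

The following example shows that Algorithm W is not an approximate MWM scheduler in the sense of [7], [8].

*Proposition 1:* Let all arrivals be independent with the same rate $0<\gamma<1/n$, and let $Q(0)=m\,\mathrm{Id}$. For each $\eta>0$, with probability tending to one as $m\to\infty$,
$$S(t)=\mathrm{Id}\qquad\text{for all }t\le\frac{(1-\eta)\,m}{\sqrt{\gamma(1-\gamma)}}.$$

Indeed, iterating (2) from $b(-1)=0$ gives
$$M_{jj}(t)\ge2\sum_{s\le t}\min_{i\ne l}c_s(i,l).$$
While $\mathrm{Id}$ is served, the law of large numbers makes this minimum $(m-(1-\gamma)s)^+-\gamma s+o(m)$, uniformly for $s=O(m)$. The main term is decreasing in $s$, and its integral returns to zero at $m/\sqrt{\gamma(1-\gamma)}$. So in the stated range its average over $[0,t]$ is at least a positive multiple of $m$. Every $M_{jj}(t)$ is then positive, and no other matching is installed.

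The served queues are exhausted at about slot $m/(1-\gamma)$. For $\Theta(m)$ further slots the switch serves weight at most $n$, while the MWM has weight $\Theta(m)$. Lemma 2 explains why this costs no throughput: the reliability spent during these slots was earned while the same matching was draining its queues.

**Computation per slot:** Algorithm W uses $O(n)$ operations per port, whatever the backlog. Restarting the algorithm of [2] uses that much in each of its iterations.

**Memory requirements:** Between slots, each output keeps $p_j$, $q_j$, the position of $q_j$, and its current input. Thus the $O(n)$ storage of [2] is retained.

## VIII. Conclusion and Discussion

Under the traffic assumptions above, a switch does not need the max-sum iteration to converge within a slot, and it does not need perturbed weights. One iteration per slot gives full throughput. In the setting of Theorem 2, it also loses nothing against exact MWM in the leading term of the backlog.

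The degree of the polynomial in Theorem 1 is large, and we have not tried to optimize it. The proofs use the serial update order and the reliability test of step 4. We do not know whether the switch remains stable if it adopts every decision that happens to be a matching.
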